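# How Sufficient Can a Statistic Be? Tight Bounds on Training Losses for the Learned Count-Min Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

In the learned count-min sketch, a predictor chooses $k$ keys to count exactly, and the other keys share a sketch with $\ell$ rows. Du, Wang and Mitzenmacher (2021) proposed training the predictor on an *approximately sufficient statistic* for the sketch's error, and suggested coverage. We determine how good such a statistic can be. The *price* of a loss is the largest factor by which minimizing it over a class of predictors can miss the best error in that class. We fix $\ell\ge2$, take rows of width $\Theta(k)$, and consider predictors under which no key holds more than half of the sketched mass. Coverage then has worst-case price $\Theta(k^{\ell-1})$. Among losses that are sums of terms involving at most $j\le\ell+1$ keys each, the best worst-case price is

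$$\Theta\left(k^{\frac{(\ell-1)(\ell+1-j)}{j(\ell-1)+\ell+1}}\right).$$

The lower bound allows the loss to depend on the entire frequency vector, but not on the class of predictors. On Zipfian inputs with parameter $p$ and at least $3k$ keys there is a threshold. Coverage has constant price for $p<\ell$, while for $p>\ell$ every loss with $j\le\ell$ has polynomial price.

## 1. Introduction

A learning-augmented algorithm is judged by a performance metric $\mathcal M(\theta,A)$, which depends on a predictor $\theta$ and an algorithm $A$. This metric is usually awkward to train on. Du et al. (2021) suggest replacing it with a simple function of $\theta$ that tracks it, which they call an approximately sufficient statistic.

Their test case is the learned count-min sketch of Hsu et al. (2019). Their statistic is *coverage*, the fraction of the stream that the predictor sends to explicit counters. They prove that coverage essentially determines the error of a one-row sketch when no key dominates the sketched mass. For several rows they give experiments, and a stability bound for predictors that leave similar sets of keys in the sketch.

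We ask how far this approach can be taken when there are several rows. Coverage is convenient for training because it is a sum with one term per key. More generally, a loss has *order $j$* if it is a sum of terms that each depend on the predictions for at most $j$ keys. Such a loss has an unbiased estimate from a batch of $j$ keys. We measure a loss by its *price*, the worst ratio between the error of a predictor that minimizes it and the error of the best available predictor. A statistic that tracks the error within constant factors has constant price.

All our results assume a fixed number $\ell\ge2$ of rows of width $\Theta(k)$, where $k$ is the number of explicit counters. We also assume that no key holds more than half of the sketched mass. Under these assumptions we prove the following.

- The worst-case price of coverage is $\Theta(k^{\ell-1})$ (Theorem 3.2).
- For each $j\le\ell$, there is an input on which *every* loss of order $j$ has price $\Omega(k^{e(j,\ell)})$, where
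$$e(j,\ell)=\frac{(\ell-1)(\ell+1-j)}{j(\ell-1)+\ell+1}.\tag{1}$$
This is our main result (Theorem 4.1). The loss may be designed for that input and may have terms of either sign.
- For each $j\le\ell+1$, an explicit loss of order $j$ has price $O(k^{e(j,\ell)})$ on every input (Theorem 5.1). So the best per-key loss reduces the price of coverage to its square root, and constant price requires order exactly $\ell+1$.
- On Zipfian inputs with at least $3k$ keys, the order needed for constant price jumps from $1$ to $\ell+1$ as the parameter $p$ crosses $\ell$ (Theorem 6.1).

The lower bounds concern a loss that is fixed before the class of predictors is known. Tuning one hyperparameter for the class lets a per-key loss come within a polylogarithmic factor of the best error (Theorem 5.2).

Proofs are collected in Appendix A.

### 1.1. Related Work

**Learned Frequency Estimation** Hsu et al. (2019) introduced learned sketches, and Aamand et al. (2019) gave tight bounds for count-min on Zipfian inputs. Later work changes the estimator (Aamand et al., 2023), tunes the sketch for a given predictor (Inami & Matsui, 2026), or asks whether a predictor is needed (Schmierer & Bercea, 2026). The closest work to ours is Du et al. (2021). We know of no earlier lower bound for learned sketches that applies to a whole class of training losses.

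**Surrogate Losses** Impossibility results for surrogate losses are known in other settings, such as ranking (Duchi et al., 2010). Casalaina-Martin et al. (2017) ask which properties of a distribution can be elicited by a loss that sees several samples at once. Our notion of order is analogous to their number of observations. Optimizing a non-additive metric by tuning the weights of an additive loss, as in Theorem 5.2, is an established idea (Koyejo et al., 2014).

**Polynomial Lower Bounds** A loss of order $j$ is a polynomial of degree $j$ in the predictor's decisions. We reduce it to two variables using the symmetrization of Minsky & Papert (1969). We then force it to grow along a chain of blocks, which is reminiscent of Beigel (1994).

## 2. Preliminaries

The keys are $[n]$, with frequencies $f_1\ge\dots\ge f_n>0$. All frequency vectors are sorted in nonincreasing order and padded with zeros when needed. The Zipfian input with parameter $p>0$ has $f_i=i^{-p}$.

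**Count-Min Sketch** The sketch (Cormode & Muthukrishnan, 2005) has $\ell$ rows of $w$ cells, with independent and fully random hash functions. A key adds its frequency to one cell in each row, and its estimate is the smallest of these cells. If the other keys in the sketch have frequency vector $g$, its expected error is
$$r(g)=\mathbb E\Big[\min_{s\in[\ell]}\sum_i g_iX_{is}\Big],$$
where the $X_{is}$ are independent Bernoulli variables with mean $1/w$.

**Screenings** There are $k$ explicit counters, denoted $B_r$ in earlier work. We identify a predictor with its *screening*, the set $S$ of exactly $k$ keys that receive these counters. The other keys are *accepted* into the sketch, and $f^S$ is their frequency vector. The error is the usual weighted error,
$$\mathrm{err}(S)=\sum_i f_i\,\mathbb E|\tilde f_i-f_i|=\sum_{i\notin S}f_i\,r\big(f^{S\cup\{i\}}\big).$$

A screening is *admissible* if $\|f^S\|_\infty\le\frac12\|f^S\|_1$ and some key is accepted. A key cannot collide with itself, so a condition of this kind is needed even for one row, and Theorem 3.1 of Du et al. (2021) uses one. Requiring admissibility only strengthens our lower bounds.

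**Losses** A loss $Q$ has *order $j$* if it is a real polynomial of degree at most $j$ in the indicators $\mathbf 1[i\in S]$. Its coefficients may depend arbitrarily on $f$, $k$, $w$ and $\ell$. Its *price* on $f$ is
$$\max\left\{\frac{\mathrm{err}(S)}{\mathrm{err}(S')}\;:\;S,S'\text{ admissible},\ Q(S)\le Q(S')\right\}.$$
Equivalently, this is the worst approximation ratio of a minimizer of $Q$, over all classes of admissible screenings. Applying a strictly increasing function to $Q$ does not change its price.

Maximizing coverage is the same as minimizing $\|f^S\|_1$, a loss of order one. Our lower bounds also apply to losses defined on real-valued scores, by restricting to predictors that give one score to $S$ and a lower score to all other keys. In particular, the four regression losses compared by Du et al. (2021) have order one.

**Conventions** Throughout, $\ell\ge2$ and $1/c\le k/w\le c$ for a constant $c$. The constants in $\lesssim$, $\asymp$, $O$, $\Omega$ and $\Theta$ depend only on $\ell$ and $c$, and also on $p$ for Zipfian inputs.

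## 3. The Price of Coverage

For a sorted vector $g$, define
$$T(g)=\sum_i g_i,\qquad P(g)=\sum_i\min(i,w)^{\ell-1}g_i.$$
We abbreviate $T(f^S)$ and $P(f^S)$ to $T(S)$ and $P(S)$. These two quantities determine the error up to constants.

**Lemma 3.1.** *For every $g$ we have $r(g)\asymp w^{-\ell}P(g)$. For every admissible $S$ we have $\mathrm{err}(S)\asymp w^{-\ell}\,T(S)P(S)$.*

Coverage measures only $T$. With several rows, it also matters how the accepted mass is divided. A few large keys rarely hit all $\ell$ cells of a query, whereas many medium keys with the same total mass often do.

**Theorem 3.2.** *Coverage has price $O(k^{\ell-1})$ on every input. For every $k\ge4$ and $n\ge2k$, there is an input on which its price is $\Omega(k^{\ell-1})$.*

This is consistent with the stability bound of Du et al. (2021). That bound is useful when the domination number is small, and the two screenings in our example have domination number $\Theta(k)$.

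The lower bound also applies to their BatchRank objective, for any sub-batch size of at least two. Take two-valued scores, and normalize a constant sub-batch to zero. By symmetry, the expected normalized score of a key is one positive number if the key is screened and one negative number otherwise. The objective is therefore an increasing affine function of coverage.

## 4. A Lower Bound for Every Loss Function

One might hope to repair coverage by reweighting the keys, or by adding terms for pairs of keys. The next theorem limits all such repairs.

**Theorem 4.1.** *Let $1\le j\le\ell$, $k\ge2$ and $n\ge2k$. There is a vector of $n$ integer frequencies, each at most $n^{O(1)}$, on which every loss of order $j$ has price $\Omega(k^{e(j,\ell)})$.*

| Rows | Coverage | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ |
|---|---|---|---|---|---|---|
| 2 | 1 | 1/2 | 1/5 | 0 | 0 | 0 |
| 3 | 2 | 1 | 1/2 | 1/5 | 0 | 0 |
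| 4 | 3 | 3/2 | 9/11 | 3/7 | 3/17 | 0 |

*Table 1.* The exponent of $k$ in the worst-case price of coverage and of the best loss of order $j$.

To see the idea, suppose a predictor accepts $m$ large keys and $m'$ medium keys. In a suitable range, the large keys determine $T$ and the medium keys determine $P$. The error is then proportional to $m(m')^\ell$, which has degree $\ell+1$.

After averaging, a loss of order $j$ is a polynomial of degree $j$ in $(m,m')$. If its largest monomial does not contain $m$, the loss overlooks the large keys. If it does contain $m$, its degree in $m'$ is at most $j-1$, so the loss trades large keys against medium keys at the wrong rate. We place $j$ copies of this configuration at different frequency scales. The mispriced trades then form a cycle, which no loss with a small price can rank consistently.

## 5. Choosing an Optimal Loss

### 5.1. Matching the lower bound

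We first compress the tail. Let $T_0=\sum_{i>2k}f_i$. Let $g=g(S)$ consist of the frequencies of the accepted keys in $[2k]$, together with $k$ dummy entries equal to $T_0/k$. Zero entries are omitted. Then $g$ has at most $N=3k$ entries.

The dummy entries do not depend on $S$. Hence summing a fixed function over all $j$-tuples of entries of $g$ gives a loss of order $j$. Tuples are ordered and may repeat entries.

At the two extremes we use
$$Q_1=\sum_i g_i^{2/(\ell+1)},\qquad Q_{\ell+1}=\sum_{i_0,\dots,i_\ell}g_{i_0}\min(g_{i_1},\dots,g_{i_\ell}).$$
For $2\le j\le\ell$, set
$$\gamma=\frac{\ell+1}{j},\qquad\theta=\frac{\gamma-1}{\ell},\qquad\Lambda=N^{1+e(j,\ell)},\qquad\varphi(x,y)=\Lambda^\theta xy\,\min\Big\{1,\frac{x}{\Lambda y}\Big\}^{3\theta/2},$$
and define
$$Q_j=\sum_{i_1,\dots,i_j}\Big[\min(g_{i_1},\dots,g_{i_j})^{2/\gamma}+\varphi\big(g_{i_1},\min(g_{i_2},\dots,g_{i_j})\big)^{1/\gamma}\Big].\tag{2}$$

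**Theorem 5.1.** *For $1\le j\le\ell+1$, the loss $Q_j$ has price $O(k^{e(j,\ell)})$ on every input.*

Among per-key losses, it is thus optimal in the worst case to charge $f_i^{2/(\ell+1)}$ for missing key $i\le2k$.

### 5.2. Tuning the loss to the class

Theorem 4.1 does not cover a learner that trains with many losses and compares the resulting predictors by running the sketch. For such a learner, a one-parameter family of per-key losses is enough. Let
$$Q^{(\lambda)}(S)=\sum_{i\le2k,\ i\notin S}\big(f_i+\lambda f_i^{1/\ell}\big).$$

**Theorem 5.2.** *Let $k\ge2$. For every input and every nonempty class of admissible screenings, there is a $\lambda\in\{2^s:s\in\mathbb Z\}$ with the following property. Every minimizer of $Q^{(\lambda)}$ over the class has error within a factor $O(\log^{\ell-1}k)$ of the smallest error in the class.*

## 6. A Threshold for Zipfian Inputs

The inputs in Theorem 4.1 are highly skewed. In the Zipfian model, we can say exactly how much skew it takes to defeat coverage.

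**Theorem 6.1.** *Let the input be Zipfian with parameter $p$, with $n\ge3k$ and $k$ sufficiently large.*

*(a) Coverage has price $O(1)$ if $p<\ell$, and $O(\log k)$ if $p=\ell$.*

*(b) If $p>\ell$, coverage has price $\Theta\big(k^{(\ell-1)(p-\ell)/(p-1)}\big)$.*

*(c) If $p>\ell$, there is an $\varepsilon=\varepsilon(p,\ell)>0$ such that every loss of order $\ell$ has price $\Omega(k^\varepsilon)$.*

Part (a) justifies training for coverage on moderately skewed Zipfian data, with no assumption that the competing predictors are similar. Part (c) shows that past the threshold, no loss of order below $\ell+1$ can take the place of coverage.

Du et al. (2021) also evaluate coverage training with the count sketch (Charikar et al., 2004). This sketch gives each key an independent random sign in each row, and returns the median of the row estimates. Our lower bounds carry over to it.

**Corollary 6.1.1.** *Theorem 4.1 and Theorem 6.1(c) remain true when the count-min sketch is replaced by a count sketch with $2\ell-1$ rows of width $w$.*

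## 7. Conclusion and Future Work

For a fixed number of rows of width $\Theta(k)$ and admissible screenings, we have found the optimal worst-case price of a training loss of each order, up to constant factors. Coverage is not the best per-key loss in the worst case, and no fixed loss of order at most $\ell$ has constant price. Coverage does have constant price on Zipfian inputs with $p<\ell$.

Several questions remain. We have not determined the optimal price when $k$ and $w$ have different orders of magnitude, or when $\ell$ grows with $k$. The exponent in Theorem 6.1(c) is not optimized, and for the count sketch we have only lower bounds. Finally, we have studied exact minimization on known frequencies. Whether $Q_1$ or $Q^{(\lambda)}$ improves trained models on real traces is an experimental question.

## A. Proofs

We use three elementary properties of $P$. First, $P$ is monotone in the entries, and $T\le P\le w^{\ell-1}T$. Second, a vector with $O(k)$ nonzero entries has $P(g)\asymp\sum_i i^{\ell-1}g_i$. Third, for the multiset union of two vectors,
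$$P(g\sqcup g')\asymp P(g)+P(g').\tag{3}$$
The lower bound in (3) follows from monotonicity. For the upper bound, the $i$th entry of the union is at most $g_{\lceil i/2\rceil}+g'_{\lceil i/2\rceil}$, which gives the constant $2^\ell$.

### A.1. Proof of Lemma 3.1

Call the first $w$ entries of $g$ the head and the others the tail. Put
$$H=w^{-\ell}\sum_{i\le w}i^{\ell-1}g_i,\qquad\mu=\frac1w\sum_{i>w}g_i.$$
Then $w^{-\ell}P(g)=H+\mu$.

**Upper bound on $r$.** Following Aamand et al. (2019), consider the row in which the head contributes least. By independence, the tail contributes $\mu$ to that row in expectation.

For the head, apply the inequality $\min(a+b,x)\le\min(a,x)+\min(b,x)$ repeatedly to obtain
$$\min_s\sum_{i\le w}g_iX_{is}\le\sum_{i_1,\dots,i_\ell\le w}\ \min_s g_{i_s}X_{i_ss}.$$
The right side has expectation $w^{-\ell}\sum_{i\le w}(i^\ell-(i-1)^\ell)g_i\le\ell H$. Hence $r(g)\le\ell H+\mu$.

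**Lower bound on $r$.** Let $n(t)\le w$ be the number of head entries exceeding $t$. In a given row, one of them collides with the query with probability $1-(1-1/w)^{n(t)}\ge n(t)/(2w)$. Therefore
$$r(g)\ge\int_0^\infty\Big(\frac{n(t)}{2w}\Big)^\ell dt\ge2^{-\ell}H\gtrsim g_w.\tag{4}$$

If $\mu\le g_w$, this suffices. Otherwise the tail's contribution to a row has mean $\mu$ and variance at most $g_w\mu\le\mu^2$. By the Paley–Zygmund inequality, it is at least $\mu/2$ with probability at least $1/8$. Thus $r(g)\ge8^{-\ell}\mu/2$, and together with (4) this gives $r(g)\gtrsim H+\mu$.

**The error.** Let $g=f^S$, and let $g^-$ be $g$ without its largest entry. By monotonicity,
$$T(g)\,r(g^-)\le\mathrm{err}(S)\le T(g)\,r(g).$$
Admissibility gives $g_1\le T(g^-)\le P(g^-)$. Hence $P(g)\le g_1+2^{\ell-1}P(g^-)\lesssim P(g^-)$, and the second claim follows. ∎

### A.2. Proof of Theorem 3.2

If $T(S)\le T(S')$, then
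$$T(S)P(S)\le w^{\ell-1}T(S')^2\le w^{\ell-1}T(S')P(S').$$
Lemma 3.1 now gives the upper bound.

For the lower bound, put $y=n^\ell$. Take two large keys of frequency $(k-2)y$, then $k-2$ medium keys of frequency $y$, and $n-k$ keys of frequency one. Let $S$ consist of the large keys and $k-2$ unit keys. Let $S'$ consist of the medium keys and two unit keys.

Both screenings are admissible, and $T(S)<T(S')$. Any set of unit keys has $P\le y$. By (3), $T(S)P(S)\asymp k^{\ell+1}y^2$ and $T(S')P(S')\asymp k^2y^2$. ∎

### A.3. Proof of Theorem 4.1

**A norm on polynomials.** Let $q(m,m')=\sum c_{rs}m^r(m')^s$ have degree at most $j$. For $a,b\ge0$, with the convention $0^0=1$, define
$$\|q\|_{a,b}=\max_{r,s}|c_{rs}|a^rb^s,\qquad\Gamma(a,b)=\{(ua,vb):u,v\in\{4,\dots,j+4\}\}.$$

A polynomial of degree at most $j$ that vanishes on $\Gamma(1,1)$ is zero. So its largest absolute value on that grid and its largest absolute coefficient are two norms on one finite-dimensional space, and they are equivalent. Applying this to $(u,v)\mapsto q(ua,vb)$ gives a constant $C=C(j)\ge1$ such that, for all $q$, $a$ and $b$,
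$$C^{-1/2}\|q\|_{a,b}\le\max_{\Gamma(a,b)}|q|\le C^{1/2}\|q\|_{a,b}.\tag{5}$$
Fix an integer $D>C^j$ that depends only on $j$.

**Parameters.** The following notation is local to this construction. For an integer $d\ge1$, let
$$M=d^{j(\ell-1)},\quad V=d^{\ell+1},\quad N=MV,\quad G=d^{(\ell-1)(\ell+1-j)},\quad K=(j+4)DN.$$
Comparing exponents shows that
$$G=N^{e(j,\ell)},\qquad V^\ell=NG,\qquad(MG)^{j-1}G=M^\ell.\tag{6}$$
Given $y_1>0$, put $y_t=(MG)^{(t-1)/2}y_1$ and $x_t=V^\ell y_t$ for $t\in[j]$.

**Lemma A.1.** *Suppose that $f$ has an admissible screening $S_0$ with the following properties.*

*(i) $S_0$ contains disjoint sets $X_1,Y_1,\dots,X_j,Y_j$ of $K$ keys each. The frequencies in $X_t$ lie in $[x_t/2,x_t]$, and those in $Y_t$ lie in $[y_t/2,y_t]$.*

*(ii) $S_0$ accepts at least $2K$ keys, and $P(S_0)\le y_1$.*

*Then every loss of order $j$ has price $\Omega(G)$ on $f$.*

*Proof.* Let $Q$ have order $j$, and fix a set $W$ of $2K$ keys outside $S_0$. For integers $0\le m,m'\le K$, a screening has *type* $(t,m,m')$ if it is obtained from $S_0$ by removing $m$ keys of $X_t$ and $m'$ keys of $Y_t$, and adding $m+m'$ keys of $W$.

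**Step 1: Symmetrization.** Let $q_t(m,m')$ be the average of $Q(S)-Q(S_0)$ over the screenings of type $(t,m,m')$. Write $Q$ as a multilinear polynomial in the indicators of the symmetric difference of $S$ and $S_0$. Its degree is still at most $j$.

A monomial involving a key outside $X_t\cup Y_t\cup W$ has average zero. A monomial with $r_1$, $r_2$ and $r_3$ variables in $X_t$, $Y_t$ and $W$ has average
$$\frac{\binom m{r_1}}{\binom K{r_1}}\cdot\frac{\binom{m'}{r_2}}{\binom K{r_2}}\cdot\frac{\binom{m+m'}{r_3}}{\binom{2K}{r_3}}.$$
So $q_t$ is a polynomial of degree at most $j$. It has no constant term, because $q_t(0,0)=0$.

**Step 2: Errors.** Suppose that $m'\ge4$, and that either $m=0$ or $m\ge4$. Every key accepted by $S_0$ has frequency at most $y_1$, so all screenings of type $(t,m,m')$ are admissible. By Lemma 3.1, (3) and (ii), each of them satisfies
$$w^\ell\,\mathrm{err}(S)\asymp(mx_t+m'y_t)\big(m^\ell x_t+(m')^\ell y_t\big).\tag{7}$$

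Let $Z_t=y_t^2V^\ell N^\ell$. We use four grids, all contained in $[0,K]^2$. By (6) and (7), their errors are as follows.

| $(m,m')$ lies in | $w^\ell\,\mathrm{err}$, up to constants |
|---|---|
| $\Gamma(1,N)$ | $Z_t$ |
| $\Gamma(0,DN)$ | $Z_t/G$ |
| $\Gamma(M,N)$ | $MZ_t$, which equals $Z_{t+1}/G$ for $t<j$ |
| $\Gamma(D,V)$ | $Z_t/M^\ell$, which equals $Z_1/G$ for $t=j$ |

We have $Z_t/G=y_t^2N^{\ell+1}$ and $Z_t/M^\ell=y_t^2V^{2\ell}$, so every entry of the table is at least $Gy_1^2$. On the other hand, $w^\ell\,\mathrm{err}(S_0)\lesssim y_1^2$.

**Step 3: Comparisons.** Suppose that the price of $Q$ is at most $c_0G$, where $c_0>0$ is a sufficiently small constant. Then $\mathrm{err}(S)>c_0G\,\mathrm{err}(S')$ implies $Q(S)>Q(S')$ for admissible $S$ and $S'$. So whenever two of the estimates in Step 2 differ by a factor of at least $G$, the loss orders the corresponding screenings correctly. This order is preserved by averaging.

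Comparing with $S_0$ shows that $q_t$ is positive on all four grids. In particular, $\mu_t:=\|q_t\|_{1,N}>0$. Comparing the grids with one another, and using positivity and (5), gives
$$\|q_t\|_{0,DN}\le C\mu_t,\qquad\|q_t\|_{M,N}\le C\mu_{t+1}\ \ (t<j),\qquad\|q_j\|_{D,V}\le C\mu_1.\tag{8}$$

**Step 4: The cycle.** For each $t$, choose a monomial $m^r(m')^s$ of $q_t$ that attains $\mu_t$. If $r=0$, then $s\ge1$, and so $\|q_t\|_{0,DN}\ge D\mu_t$. This contradicts the first inequality in (8).

Hence $r\ge1$ and $s\le j-1$. Evaluating the same monomial at $(M,N)$ and at $(D,V)=(D,N/M)$ gives
$$\|q_t\|_{M,N}\ge M\mu_t,\qquad\|q_t\|_{D,V}\ge DM^{-(j-1)}\mu_t.$$
The second inequality in (8) now yields $\mu_j\ge(M/C)^{j-1}\mu_1$. The third yields
$$C\mu_1\ge DM^{-(j-1)}\mu_j\ge DC^{-(j-1)}\mu_1.$$
This contradicts $D>C^j$. ∎

To prove the theorem, we may assume that $k$ is large, since for bounded $k$ it is enough that a price is at least one. Let $d$ be the largest perfect square with $2jK\le k$. Then $N\asymp k$, and so $G\asymp k^{e(j,\ell)}$.

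Set $y_1=n^\ell$. Give the keys of $X_t$ frequency $x_t$, the keys of $Y_t$ frequency $y_t$, and all other keys frequency one. These frequencies are integers of size $n^{O(1)}$. Let $S_0$ be any set of $k$ keys that contains every $X_t$ and $Y_t$. It accepts $n-k\ge2K$ unit keys, so it is admissible and $P(S_0)\le n^\ell$. Lemma A.1 applies. ∎

### A.4. Proof of Theorem 5.1

**Compression.** We first show that $g=g(S)$ satisfies $T(g)\asymp T(S)$ and $P(g)\asymp P(S)$. If $n\le2k$, then $g=f^S$.

Otherwise, let $h$ be the vector of accepted frequencies in $[2k]$, and let $T'$ be the accepted mass outside $[2k]$. The vector $h$ has at least $k$ entries, so the other accepted keys have rank greater than $k$ in $f^S$. Using this and (3),
$$T(S)=T(h)+T',\qquad P(S)\asymp P(h)+k^{\ell-1}T',$$
$$T(g)=T(h)+T_0,\qquad P(g)\asymp P(h)+k^{\ell-1}T_0.$$
Now $0\le T_0-T'\le kf_{2k}$, while $T(h)\ge kf_{2k}$ and $P(h)\gtrsim k^\ell f_{2k}$. This proves the claim.

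For the rest of the proof, write
$$T=\sum_ig_i,\qquad P=\sum_ii^{\ell-1}g_i,\qquad\gamma=\frac{\ell+1}j,\qquad G=N^{e(j,\ell)},$$
where $N=3k$. For admissible $S$ we have $\mathrm{err}(S)\asymp w^{-\ell}TP$. It therefore suffices to prove
$$TP/G\ \lesssim\ Q_j^\gamma\ \lesssim\ TP.\tag{9}$$
For $j=\ell+1$ this is immediate, since $Q_{\ell+1}=T\sum_i(i^\ell-(i-1)^\ell)g_i$. Assume from now on that $j\le\ell$.

**Upper bound in (9).** Let $I=(P/T)^{1/(\ell-1)}\ge1$. Since $g$ is sorted,
$$g_i\lesssim\min\{T/i,\ P/i^\ell\}=(T/i)\min\{1,I/i\}^{\ell-1}.\tag{10}$$
The first term of (2), which for $j=1$ is all of $Q_1$, sums to at most
$$j\sum_i\frac{(i^{\ell+1}g_i^2)^{1/\gamma}}i\lesssim(TP)^{1/\gamma}\sum_i\frac1i\min\Big\{\frac iI,\frac Ii\Big\}^{(\ell-1)/\gamma}\lesssim(TP)^{1/\gamma}.$$

For the second term, let $2\le j\le\ell$, so that $0<\theta<1/2$. With $\rho=x/(\Lambda y)$ we can write
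$$\varphi(x,y)=x^{1+\theta}y^{1-\theta}\min\{\rho^{-\theta},\rho^{\theta/2}\}.\tag{11}$$
Fix $x=g_{i_1}$, and group the tuples $(i_2,\dots,i_j)$ by the interval $[2^s,2^{s+1})$ that contains their minimum $y$. By (10), the number of tuples in group $s$ is
$$\lesssim(P/2^s)^{(j-1)/\ell}=(P/2^s)^{(1-\theta)/\gamma}.$$
This cancels the power of $y$ in $\varphi^{1/\gamma}$. The last factor in (11) decays geometrically as $2^s$ moves away from $x/\Lambda$ in either direction. So the sum over all groups is $\lesssim x^\alpha P^{(1-\theta)/\gamma}$, where
$$\alpha=\frac{1+\theta}\gamma=\frac{1+\theta}{1+\ell\theta}\in\Big(\frac1\ell,1\Big).$$
For $\alpha$ in this range, (10) gives
$$\sum_ig_i^\alpha\lesssim T^\alpha I^{1-\alpha}=T^{1/\gamma}P^{\theta/\gamma}.$$
Hence the second term of (2) also sums to $O((TP)^{1/\gamma})$.

**Lower bound in (9) for $j=1$.** We have $g_i\le(Q_1/i)^{(\ell+1)/2}$. Summing gives $T\lesssim Q_1^{\gamma/2}$ and $P\lesssim N^{(\ell-1)/2}Q_1^{\gamma/2}$. This suffices, because $e(1,\ell)=(\ell-1)/2$.

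**Lower bound in (9) for $2\le j\le\ell$.** Put
$$\eta=\gamma-1=\ell\theta,\qquad\nu=\frac{3\theta}2,\qquad\varepsilon=\frac{\eta-\nu}{1+\nu}>0.$$
Then $e(j,\ell)=\eta(\ell-1)/(\ell+\eta)$, which gives $\Lambda=NG$ and $\Lambda^\theta=N^\eta/G$.

The sums $\sum_ii^{-1-\varepsilon}$ and $\sum_{i\le N}(i/N)^\varepsilon/i$ are bounded. So there are ranks $a,b\le N$ with
$$T\lesssim a^{1+\varepsilon}g_a,\qquad P\lesssim(N/b)^\varepsilon b^\ell g_b.$$
Let $u=aN/b\ge1$, $F=ab^\ell g_ag_b$ and $\rho=g_a/(\Lambda g_b)$. Then $TP\lesssim u^\varepsilon F$.

Keeping only the first term of (2), for the tuples in $[b]^j$, gives
$$Q_j^\gamma\ge b^{\ell+1}g_b^2=\frac FG\cdot\frac1{u\rho}.\tag{12}$$
Since $\nu<1$, the function $\varphi$ is nondecreasing in both arguments. Keeping only the second term, for the tuples in $[a]\times[b]^{j-1}$, gives
$$Q_j^\gamma\ge a^{1+\eta}b^{\ell-\eta}\varphi(g_a,g_b)=\frac FG\cdot u^\eta\min\{1,\rho\}^\nu.\tag{13}$$

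If $\rho\le u^{-1-\varepsilon}$, then (12) is at least $u^\varepsilon F/G$. Otherwise (13) is at least $u^{\eta-\nu(1+\varepsilon)}F/G=u^\varepsilon F/G$. In both cases $Q_j^\gamma\gtrsim TP/G$. ∎

### A.5. Proof of Theorem 5.2

Use $g$, $T$ and $P$ as in (9), and let $A=\sum_ig_i^{1/\ell}$. Since $ig_i^{1/\ell}\le A$, we have $P\le A^\ell$. Hölder's inequality gives
$$A^\ell\le P\Big(\sum_{i\le3k}\frac1i\Big)^{\ell-1}\lesssim P\log^{\ell-1}k.$$

The loss $Q^{(\lambda)}$ equals $T+\lambda A$ minus a constant. Let $T_*$, $P_*$ and $A_*$ be the values for a screening of smallest error in the class. Choose a power of two $\lambda$ with $T_*\le\lambda A_*\le2T_*$.

Any minimizer of $Q^{(\lambda)}$ has $T+\lambda A\le3T_*$, and so $T\le3T_*$ and $A\le3A_*$. Therefore
$$TP\le TA^\ell\lesssim T_*A_*^\ell\lesssim T_*P_*\log^{\ell-1}k.\qquad∎$$

### A.6. Proof of Theorem 6.1

**Part (a).** For every screening, the $i$th entry of $f^S$ lies between $f_{i+k}$ and $f_i$. With $T_0=\sum_{i>2k}f_i$, it follows that
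$$k^{\ell-1}T_0\lesssim P(S)\lesssim k^{\ell-1}T_0+\sum_{i\le2k}i^{\ell-1-p}.$$
Since $n\ge3k$, we have $k^{\ell-1}T_0\gtrsim k^{\ell-p}$. The last sum is $O(k^{\ell-p})$ for $p<\ell$ and $O(\log k)$ for $p=\ell$. So $P(S)$ varies over all screenings by a factor of $O(1)$ or $O(\log k)$, respectively. Lemma 3.1 gives the claim.

**Part (b).** Put $\tau=k^{\ell-p}$ and $\beta=(\ell-1)/(p-1)\in(0,1)$. The first display in part (a) holds for all $p$, so $P(S)\gtrsim T(S)+\tau$. For every integer $I\ge1$ we also have
$$P(S)\le I^{\ell-1}T(S)+\sum_{i>I}i^{\ell-1-p}\lesssim I^{\ell-1}T(S)+I^{\ell-p}.$$
Since $T(S)=O(1)$, taking $I=\lceil T(S)^{-1/(p-1)}\rceil$ gives $P(S)\lesssim T(S)^{1-\beta}$. Thus for admissible screenings with $T(S)\le T(S')$,
$$\frac{\mathrm{err}(S)}{\mathrm{err}(S')}\lesssim\frac{T(S')^{1-\beta}}{T(S')+\tau}\le\tau^{-\beta}.$$
This is the claimed upper bound.

For the lower bound, any set of keys outside $[k]$ has $T\lesssim k^{1-p}=o(\tau)$ and
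$$P\le\sum_{i\ge1}(k+i)^{\ell-1-p}\lesssim\tau.\tag{14}$$
Let $a=\lceil\tau^{-1/p}\rceil$ and $b=\lceil\tau^{-1/(p-1)}\rceil$. Both tend to infinity with $k$, and both are $o(k)$. For large $k$, the screenings
$$S=[k+b]\setminus\{b+1,\dots,2b\},\qquad S'=[k+3]\setminus\{a,a+1,a+2\}$$
are admissible.

We have $\tau\lesssim T(S)\le(1+o(1))\tau$ and $T(S')=(3+o(1))\tau$, so coverage prefers $S$. However, $P(S)\gtrsim b^{\ell-1}\tau$, while $P(S')\lesssim\tau$ by (3) and (14). The ratio of the errors is $\Omega(b^{\ell-1})=\Omega(\tau^{-\beta})$.

**Part (c).** We apply Lemma A.1 with $j=\ell$, $S_0=[k]$, $y_1=\tau^{1/2}$ and $d=\lfloor k^\delta\rfloor$, for a small constant $\delta=\delta(p,\ell)>0$. For large $k$, the screening $S_0$ is admissible, and $P(S_0)\le y_1$ by (14).

Both $K$ and $x_\ell/y_1$ are at most a constant times a fixed power of $d$. So for small enough $\delta$, all the values $x_t$ and $y_t$ lie in $[\tau^{1/2},\tau^{1/4}]$, and $K=o(\tau^{-1/(4p)})$.

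For any $v$ in this interval, the number of integers $i$ with $i^{-p}\in[v/2,v]$ is at least
$$(2^{1/p}-1)\tau^{-1/(4p)}-1\ge2\ell K.$$
These integers are all $O(\tau^{-1/(2p)})=o(k)$, so they belong to $S_0$. We can therefore choose the $2\ell$ disjoint sets in (i) greedily. Finally, $S_0$ accepts $n-k\ge2K$ keys.

Lemma A.1 gives price $\Omega(G)=\Omega(k^{\delta(\ell-1)})$. ∎

### A.7. Proof of Corollary 6.1.1

The proof of Lemma A.1 uses only two facts about the sketch: the estimate (7), and the upper bound on $\mathrm{err}(S_0)$. We verify both for a count sketch with $2\ell-1$ rows. Fix a query, and let $g$ be the frequency vector of the other accepted keys.

If the median error exceeds $t$ in absolute value, then the unsigned colliding mass exceeds $t$ in at least $\ell$ rows. A union bound, followed by integration over $t$, bounds the expected absolute error by $\binom{2\ell-1}{\ell}r(g)$. This gives the upper bound in (7) and the bound on $\mathrm{err}(S_0)$.

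For the lower bound, condition on the collisions in one row, and suppose that a key of frequency greater than $t$ collides with the query. Its signed contribution is positive with probability $1/2$. Independently, the other contributions have a nonnegative sum with probability at least $1/2$. In the notation of (4), the row's error therefore exceeds $t$ with probability at least $n(t)/(8w)$.

If this happens in each of the first $\ell$ rows, the median error exceeds $t$. So the expected absolute error is at least
$$(8w)^{-\ell}\sum_{i\le w}i^{\ell-1}g_i.$$

For the screenings in (7), the vector $g$ contains at least $3m/4$ frequencies from $X_t$ and at least $3m'/4$ from $Y_t$. Since $m,m'\le k\lesssim w$, the last sum is $\gtrsim m^\ell x_t+(m')^\ell y_t$. Weighting by the query's frequency and summing over the accepted keys gives the lower bound in (7). ∎
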